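# Axiomatization of the Choquet integral for heterogeneous product sets with partially overlapping scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the preferences on $X_1\times\dots\times X_n$ that are represented by a Choquet integral of value functions whose ranges are dense in intervals. We assume restricted solvability, that equivalent levels have been merged, and that every interior level of every criterion matters in some context. The criteria need not share a common level, and zero weights are allowed. The main axiom forbids cycles among the comparisons of levels that the preference reveals. With at most three criteria, or when interacting criteria do share a level, it reduces to a finite condition. With four or more criteria, no finite list of first-order axioms can take its place. We also describe all representations of this kind.

## 1. Introduction

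Rank-dependent models were introduced by Quiggin (1982) and Schmeidler (1989) to account for behaviour that expected utility excludes. Their classical foundations use a single outcome set, so that the outcomes of an act can be ranked before the act is evaluated. In multiattribute utility theory (MAUT) each criterion has its own set of levels. A ranking of levels across criteria must then be recovered from the preference.

Timonin (2015) gave a conjoint axiomatization for two criteria. His idea, on which this paper builds, is to locate equal levels through failures of triple cancellation. He expected the passage to $n$ criteria to be mainly technical once an acyclicity condition was added. Timonin (2016) gives sufficient conditions for $n$ criteria under a further assumption, "Geometry of $X$", which requires all criteria of each interacting group to be tied at two alternatives. Removing this assumption is left open there. Labreuche (2012, 2018) also dispenses with commensurateness, but his axioms concern a given numerical utility function.

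The geometry assumption is restrictive. It excludes models in which one criterion lies wholly below another while both interact with a third. We remove it, and show that doing so requires a new kind of axiom.

- Theorem 1 gives axioms for any number of criteria and any capacity, with value functions whose ranges are dense in intervals. Under solvability, and with equivalent levels merged, the axioms are necessary. They are sufficient if, in addition, every interior level matters in some context. This last condition is itself necessary for two criteria, and whenever interacting criteria share a level.
- Theorem 2 describes all such representations.
- Theorem 3 shows that the main axiom reduces to a finite condition for $n\le3$, or when there is one tied alternative. For $n\ge4$ no finite list of first-order axioms can replace it, even for continuous, strictly increasing preferences.

The difficulty is that two criteria can be compared through one intermediary at low levels and through another at high levels. Each comparison may be consistent in itself, and yet the two may disagree about the distance from low to high.

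Section 2 defines the model and Section 3 states the axioms. Section 4 contains the theorems and Section 5 their interpretation. Proofs are in the Appendix.

## 2. Choquet integral in MAUT

Let $N=\{1,\dots,n\}$, $n\ge2$.

**Definition 1.** A *capacity* is a function $\nu:2^N\to[0,1]$, nondecreasing under inclusion, with $\nu(\varnothing)=0$ and $\nu(N)=1$.

**Definition 2.** If $y_{\sigma(1)}\ge\dots\ge y_{\sigma(n)}$ and $A_k=\{\sigma(1),\dots,\sigma(k)\}$, the *Choquet integral* of $y\in\mathbb R^n$ is
$$C(\nu,y)=\sum_{k=1}^n\big[\nu(A_k)-\nu(A_{k-1})\big]\,y_{\sigma(k)}.$$

### 2.1 The model

Let $\succcurlyeq$ be a binary relation on $X=X_1\times\dots\times X_n$. A *Choquet representation* consists of a capacity $\nu$ and value functions $f_i:X_i\to\mathbb R$ such that
$$x\succcurlyeq y\iff C(\nu,f(x))\ge C(\nu,f(y)),\qquad f(x)=(f_i(x_i))_{i\in N}.$$
It is *gap-free* if each $f_i(X_i)$ is dense in an interval. This holds, for example, for continuous value functions on connected spaces. The intervals may differ between criteria.

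### 2.2 Properties of the Choquet integral

The integral is nondecreasing and 1-Lipschitz in each coordinate. For a fixed ordering of the coordinates it is linear, with nonnegative weights summing to one. Swapping two neighbours in the ordering changes only their two weights. Projections, minima and maxima of coordinates, and convex combinations of these are Choquet integrals.

## 3. Axioms

We write $az$ for the alternative with $a\in X_i$ and context $z\in\prod_{k\ne i}X_k$. Likewise $apz$ displays two coordinates.

**A1. Weak order.** The relation $\succcurlyeq$ is complete and transitive.

**A2. Weak separability.** If $az\succ bz$ for some $z$, then $az'\succcurlyeq bz'$ for all $z'$.

These axioms give a weak order on each $X_i$: put $a\succcurlyeq_i b$ if $az\succcurlyeq bz$ for all $z$. We use two structural assumptions, both taken from Timonin (2015).

**S1.** Each $X_i$ has at least two elements, and for distinct $a,b\in X_i$ there is $z$ with $az\not\sim bz$.

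**S2. Restricted solvability.** If $az\succcurlyeq y\succcurlyeq bz$, then $cz\sim y$ for some $c$.

**A3. Regularity.**

(a) Each of $X,X_1,\dots,X_n$ has a countable subset containing a point strictly between any two strictly ordered points.

(b) If $u\succ v$, there is no bounded infinite family of disjoint intervals $[a^k,b^k]$ of $X_i$ with contexts $z^k$ such that $b^kz^k\succcurlyeq u\succ v\succcurlyeq a^kz^k$.

These conditions provide a canonical *completion* (Lemma 1). Each $X_i$ is a dense subset of its convex hull $I_i\subset\mathbb R$, and $\succcurlyeq$ is represented by a continuous nondecreasing function $U$ on $I=\prod I_i$. The remaining conditions concern the order induced by $U$ on $I$, still written $\succcurlyeq$. A continuous monotone preference on a product of intervals is its own completion.

Let $I_i^\circ$ be the interior of $I_i$, let $\bar I_i$ be its closure in $[-\infty,\infty]$, and let $I^\circ=\prod I_i^\circ$. A *level* is an element of the disjoint union $L$ of the sets $\bar I_i$.

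**Definition 3.** A *slice* is a set $J\times J'\times\{z\}\subset I^\circ$, where $J,J'$ are open intervals of two criteria. *Triple cancellation* holds on it if, for points of the slice,
$$apz\preccurlyeq bqz,\quad arz\succcurlyeq bsz,\quad cpz\succcurlyeq dqz\quad\Longrightarrow\quad crz\succcurlyeq dsz.$$
A *3C-box* is a product of $n$ open intervals in $I^\circ$ on all of whose slices triple cancellation holds. A criterion is *essential* on a box if $U$ depends on it there.

**A4. Uniform essentiality.** If $i$ is essential on a 3C-box, then $U$ is strictly increasing in $x_i$ throughout that box.

**Definition 4.** Levels $a\in\bar I_i$ and $p\in\bar I_j$, $i\ne j$, are *matched* if every neighbourhood of $(a,p)$ contains a rectangle $J\times J'$ such that triple cancellation fails on some slice $J\times J'\times\{z\}$. Let $\approx$ be the equivalence relation on $L$ generated by matches. A *clique* is a connected component of the graph on $N$ that joins criteria having matched levels.

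**Definition 5.** Let $a,b,c\in I_i^\circ$ be distinct. Then $b$ is a *local midpoint* of $a$ and $c$ if
$$aqz\sim bpz\quad\text{and}\quad bqz\sim cpz$$
for some $z$ and some $p,q\in I_j^\circ$, with all four points in one 3C-box on which $i$ and $j$ are essential.

A *standard sequence* is a sequence in which each inner term is a local midpoint of its neighbours. We say that $b$ *bisects* $a$ and $c$ if there is a standard sequence $a^0,\dots,a^{2m}$, $m\ge1$, with $a^0=a$, $a^m=b$ and $a^{2m}=c$.

**Definition 6.** *Revealed equality* $\equiv$ is the smallest equivalence relation on $L$ that contains $\approx$ and obeys the following *extrapolation rule*. If $b$ is a local midpoint of $a,c$ and $q$ is a local midpoint of $p,r$, then
$$a\equiv p,\quad b\equiv q\quad\Longrightarrow\quad c\equiv r.$$

**A5. Level consistency.** There is no cycle
$$a_1>b_1\equiv a_2>b_2\equiv\dots\equiv a_m>b_m\equiv a_1\qquad(m\ge1),$$
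where each pair $a_k,b_k$ belongs to a single criterion.

**A6. Archimedean axiom.** There is no infinite sequence of levels in which each term after the first bisects its neighbours, and whose terms are all $\approx$-equivalent to levels in one compact subinterval of some $I_j$.

The following is a consequence of A5.

**A5°. Finite level consistency.** There is no cycle as in A5 with $\approx$ in place of $\equiv$. Moreover, let $b$ be a local midpoint of $a,c$, and $q$ of $p,r$. If $a\approx p$, $b\approx q$ and $c\approx r'$, where $r'$ and $r$ belong to the same criterion, then $r'=r$.

Our last structural assumption is used only for sufficiency.

**S3. Every interior level matters.** For every $a\in I_i^\circ$ there is an interior context $z$ such that $bz\succ az$ for all $b>a$.

### 3.1 Discussion of axioms

Matched levels play the role of the frontier $\Theta$ in Timonin (2015), and A4 is a local form of his bi-independence. The completion replaces his closedness assumption. Axiom A5 does the work of his cone axiom, both trade-off axioms, and the acyclicity axiom of Timonin (2016).

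The extrapolation rule adapts the comparison of standard sequences in Krantz et al. (1971) and Wakker (1989). The new feature is that extrapolated equalities enter the acyclicity condition, even at levels where the criteria do not interact.

Condition A5° involves boundedly many levels. If two pairs of a cycle belong to one criterion, then $a_k>b_l$ or $a_l>b_k$, which gives a shorter cycle. A chain of matches that revisits a criterion can be shortened or already contains a cycle. On a product of intervals, A5° is therefore a single first-order sentence.

In A6 the bound may lie outside the region where the sequence is measured. This matters even for two criteria. Take $\max\{x_1,(x_1+x_2)/2\}$ on $(\mathbb R\cup\{\infty\})\times\mathbb R$. Bounded standard sequences are finite within each rectangular cone on which triple cancellation holds, but A6 fails.

The axioms of Timonin (2016) are not all necessary. Clause (b) of his A4, as printed in the arXiv version, fails for $x_1+x_2+x_3+\min(x_1,x_2)$ on $\mathbb R^3$. There the pairs $(x_2,x_3)=(1,0)$ and $(0,1)$ are indifferent at $x_1=-10$ but not at $x_1=10$.

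Assumption S3 holds whenever $U$ is strictly increasing. In a gap-free model it can fail only if the range of one value function ends exactly where another begins (Section A.9). An example is $\min(x_1,x_2)+\max(x_1,x_3)$ on $(-1,1)\times(-1,0)\times(0,1)$, at $x_1=0$. Theorem 2 covers such cases, but we do not claim that the axioms are sufficient without S3.

## 4. Representation theorem

**Theorem 1.** *Let $n\ge2$, and let S1 and S2 hold.*

1. *If $\succcurlyeq$ has a gap-free Choquet representation, then A1–A6 hold.*
2. *If A1–A6 and S3 hold, then $\succcurlyeq$ has a gap-free Choquet representation.*

### 4.1 Uniqueness and commensurateness

A *calibration* is a family of continuous strictly increasing functions $f_i:I_i\to\mathbb R$, extended to $\bar I_i$ by limits, such that:

- matched levels have equal values;
- $2f_i(b)=f_i(a)+f_i(c)$ whenever $b$ is a local midpoint of $a,c$.

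A set $A\subset N$ is *attainable* for $f$ if some $x\in I^\circ$ has $f_i(x_i)>f_j(x_j)$ for all $i\in A$, $j\notin A$.

**Theorem 2.** *Let S1, S2 and A1–A4 hold.*

1. *The value functions of gap-free representations are exactly the restrictions of calibrations.*
2. *If $(\nu,f)$ is a gap-free representation and $\mu$ is a capacity, then $(\mu,f)$ is a representation if and only if $\mu=\nu$ on attainable sets.*
3. *If $U$ is strictly increasing in every coordinate and $f$ is a calibration, the calibrations are exactly the families $\alpha_if_i+\beta_i$ with $\alpha_i>0$ and $(\alpha_i,\beta_i)$ constant on each clique.*

### 4.2 The threshold at four criteria

Call $x\in I^\circ$ *tied* if $x_i\approx x_j$ whenever $i,j$ are in the same clique. The existence of one tied alternative is our counterpart of the geometry assumption.

Let $\mathcal K_n$ be the class of preferences on products of $n$ open intervals that have a continuous, strictly increasing utility. In a *first-order sentence*, variables range over the sets $X_i$, and the atomic formulas are equalities and comparisons $x\succcurlyeq y$.

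**Theorem 3.**

1. *Let S1, S2 and A1–A3 hold. If $n\le3$, or if there is a tied alternative, then A5 can be replaced by A5° in Theorem 1. If $n=2$, or if there is a tied alternative, then S3 is also necessary for a gap-free representation.*
2. *For every $n\ge4$ there are preferences $\succcurlyeq^m\in\mathcal K_n$, $m\ge3$, such that:*
   - *each satisfies S1–S3, A1–A4, A5° and A6;*
   - *none has a Choquet representation, gap-free or otherwise;*
   - *every first-order sentence true of all members of $\mathcal K_n$ with a gap-free representation is true of $\succcurlyeq^m$ for all large $m$.*

   *Hence, for $n\ge4$, no finite list of first-order axioms can replace A5 in Theorem 1.*

## 5. Applications

### 5.1 Multicriteria decision analysis

An analyst need not assume a reference level common to all criteria. Theorem 2 shows that matches and midpoints carry all the information about the value functions. It also shows that capacity values on non-attainable sets are constrained only by monotonicity. Importance indices that use those values need not be determined by the preference.

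### 5.2 State-dependent utility and social choice

Let the coordinates be states or individuals, and suppose that $U$ is strictly increasing with a single clique. In a gap-free model, utilities are then comparable in both unit and level, and the capacity is unique on attainable sets. This remains true when every outcome in one state is worse than every outcome in another, so that no act has constant utility.

# Appendix

## A.1 Proof sketch

1. Complete $X$ (Section A.2).
2. Build interval scales where trade-offs can be measured (Section A.3).
3. Place all levels on a provisional ordinal scale, which divides $I^\circ$ into finitely many chambers (Section A.4).
4. Align the interval scales. Only this step needs A5 rather than A5° (Section A.5).
5. Extend the scales to all levels. Only this step needs S3 and A6 (Section A.6).
6. Join the chambers and construct the capacity (Section A.7).

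Sections A.8–A.10 treat uniqueness, necessity and Theorem 3. The construction uses two published results.

**Additive representation** (Debreu 1960; Wakker 1989, Chapter III). Let a continuous function on a product of two open intervals be strictly increasing in both variables. If its order satisfies triple cancellation, that order is represented by a sum of two continuous strictly increasing functions, one of each variable.

**Levin's theorem** (Levin 1983). A closed preorder $\trianglerighteq$ on a compact metrizable space admits a continuous real function $\lambda$ such that $a\trianglerighteq b$ implies $\lambda(a)\ge\lambda(b)$, strictly unless also $b\trianglerighteq a$.

We also use the fact that a continuous function on an interval which locally preserves midpoints is affine.

## A.2 Technical lemmas

**Lemma 1.** *Under S1, S2 and A1–A3 the completion exists. Its order is unique up to increasing homeomorphisms of the intervals $I_i$.*

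*Proof.* By A3(a) and Cantor's theorem, each $X_i$, and also $X/{\sim}$, embeds in $\mathbb R$ as a dense subset of its convex hull. Two such embeddings differ by an increasing homeomorphism of the hulls. We obtain a nondecreasing $U:X\to\mathbb R$. It suffices to show that $U$ is uniformly continuous on each order interval of the product $X$, since it then has a unique continuous extension to $I$.

Suppose not. Changing one coordinate at a time gives $i$, $\varepsilon>0$ and bounded sequences with $b^k-a^k\to0$ and $U(b^kz^k)-U(a^kz^k)\ge\varepsilon$. Pass to a subsequence with $a^k,b^k\to t$ and
$$b^kz^k\succcurlyeq u\succ u'\succ v'\succ v\succcurlyeq a^kz^k$$
for fixed $u,u',v',v\in X$. By S2 there are $a^k<c^k<d^k<b^k$ with $c^kz^k\sim v'$ and $d^kz^k\sim u'$.

One of the families $[a^k,c^k]$ and $[d^k,b^k]$ avoids $t$ infinitely often. Those intervals shrink to $t$, so infinitely many of them are pairwise disjoint. This contradicts A3(b). ∎

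The next argument uses connectedness of indifference sets, as in Chateauneuf and Wakker (1993).

**Lemma 2.** *Let $\Omega\subset\mathbb R^n$ be convex and closed under coordinatewise maxima and minima. If continuous nondecreasing functions $F,G$ induce the same order near each point of $\Omega$, they induce the same order on $\Omega$.*

*Proof.* Suppose $G(x)=G(y)$. For $s,t\in[0,1]$ put
$$\gamma(s,t)=x+s(y-x)^+-t(y-x)^-\in\Omega.$$
Since $G(\gamma(s,0))\ge G(x)\ge G(\gamma(s,1))$, the compact set $\{(s,t):G(\gamma(s,t))=G(x)\}$ has a nonempty interval as its fibre over each $s$. It is therefore connected. It contains $(0,0)$ and $(1,1)$, and $F\circ\gamma$ is locally constant on it. So $F(x)=F(y)$. By symmetry, $F$ and $G$ have the same level sets.

If $G(x)>G(y)$, the segment from $x$ to $x\wedge y$ contains $x'$ with $G(x')=G(y)$. Then $F(x)\ge F(x')=F(y)$, and equality is impossible. ∎

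**Lemma 3.** *Let $\alpha\ne\beta$ lie in $[0,1]$. Let $\kappa(u,v)=\alpha u+(1-\alpha)v$ for $u\ge v$, and $\kappa(u,v)=\beta u+(1-\beta)v$ for $u\le v$. Then triple cancellation fails for $\kappa$ in every neighbourhood of every diagonal point.*

*Proof.* By translation and scaling, one violation in $\mathbb R^2$ suffices. Take $a=3$, $c=1$, $p=0$, $r=2$, and
$$b-a=d-c=\varepsilon(1-\alpha),\qquad q-p=s-r=-\varepsilon\alpha,$$
with $\varepsilon$ small and of the sign of $\beta-\alpha$. The three premises hold with indifference, but $\kappa(d,s)-\kappa(c,r)=\varepsilon(\beta-\alpha)>0$. ∎

## A.3 Building additive value functions locally

In Sections A.3–A.7 we assume S1, S2, A1–A4 and A5°. Other hypotheses are named where used.

Let $D_i$ be the union of the $i$-th sides of the 3C-boxes on which $i$ and some other criterion are essential. Its components are the *strands* of criterion $i$. A *scale* on a strand is a continuous strictly increasing function that sends local midpoints to arithmetic means.

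**Lemma 4.** *Each strand has a scale $V$, unique up to a positive affine transformation. It has the following property:*

$(*)$ *near each point of the strand, every $V$-equally spaced triple of distinct levels is a local midpoint triple.*

*In any $V$-equally spaced triple of distinct levels of the strand, the middle level bisects the other two.*

*Proof.* Consider a slice of a 3C-box in two essential criteria. By A4 it has a continuous additive representation. Call its summands *slice functions*. They satisfy $(*)$, because small steps can be balanced on the other criterion. Every local midpoint triple is equally spaced for a slice function of the slice that defines it.

Let $V,V'$ be slice functions of criterion $i$ defined near $t$, and take $a\ne b$ close to $t$. Then $b$ is a local midpoint of $a$ and $V^{-1}(2V(b)-V(a))$, and likewise with $V'$. By A5° the two third levels coincide. So $V'\circ V^{-1}$ locally preserves midpoints, and $V,V'$ are affinely related on their common interval.

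One slice function thus continues along the strand to a function of which all its slice functions are affine transforms. This function is a scale satisfying $(*)$, and $(*)$ gives uniqueness. For the last claim, divide the interval between the outer levels into $2m$ equal steps. By $(*)$ and compactness this is a standard sequence for large $m$. ∎

**Lemma 5.** *Let $E$ be the set of essential criteria of a 3C-box, with $|E|\ge2$. Near each point of the box, $\succcurlyeq$ is represented by $\sum_{i\in E}w_iV_i(x_i)$, where $w_i>0$ and the $V_i$ are scales.*

*Proof.* Discard the inessential coordinates, put $y_i=V_i(x_i)$, and suppose $1\in E$. By the proof of Lemma 4, the indifference curves in each slice are parallel lines of negative slope.

For $(v,y_{-1})$ in a small product neighbourhood, solve $U=v$ as $y_1=g_v(y_{-1})$. The function $g_v$ is affine in each variable, with negative slopes that do not depend on $v$. In particular it is a multiaffine polynomial.

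For distinct $j,k\ne1$, it is constant along a line through each point, with direction $e_j-re_k$ for some $r>0$. Its quadratic coefficient along that line is $-r\,\partial_j\partial_kg_v$, so all mixed derivatives vanish. Hence $g_v(y_{-1})=c(v)-\sum_{j\ne1}w_jy_j$, with $w_j>0$ and $c$ strictly increasing. ∎

## A.4 Chambers, walls and essentiality

**Lemma 6.** *There is a continuous $\lambda:L\to\mathbb R$ that is strictly increasing on each $\bar I_i$ and takes equal values at matched levels.*

*Proof.* Let $\trianglerighteq$ be the preorder generated by matches and the orders of the $\bar I_i$. For two levels of one criterion, $a\trianglerighteq b$ implies $a\ge b$, by A5°. The part of a chain between its first and last visits to a criterion can therefore be replaced by one step. So chains of at most $2n$ steps suffice.

The generating relations are closed and $L$ is compact. Hence $\trianglerighteq$ is closed, and Levin's theorem applies. ∎

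Reparametrize the criteria by $\lambda$. Now $I_i^\circ=(\ell_i,\rho_i)$ is bounded, and matched levels are equal as numbers. We write $(i,t)$ for level $t$ of criterion $i$.

A *chamber* is a nonempty set
$$K_\sigma=\{x\in I^\circ:x_{\sigma(1)}>\dots>x_{\sigma(n)}\}.$$
Weak inequalities define the closed chamber $\bar K_\sigma\subset I^\circ$. Both have the same projection on coordinate $i$, since ties can be broken without moving $x_i$. This projection is
$$P_i^\sigma=\Big(\max_{j=i\text{ or }j\text{ after }i}\ell_j,\ \min_{j=i\text{ or }j\text{ before }i}\rho_j\Big).\tag{1}$$
Indeed, take $t$ in this interval and a point of $K_\sigma$. Set its $i$-th coordinate to $t$, replace earlier coordinates by their maximum with $t$, and replace later ones by their minimum with $t$. The result lies in $\bar K_\sigma$. The reverse inclusion is clear.

Let $\tau$ arise from $\sigma$ by swapping neighbours $i,j$. The *$ij$-wall* between them is the set, if nonempty, where $x_i=x_j$ and all other inequalities of $\sigma$ are strict. Its *range* is the open interval of values that $x_i$ takes on it. A wall is *smooth* if it meets a 3C-box, and is a *crease* otherwise.

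Two connectivity facts will be used repeatedly.

- Chambers meeting a convex open set are connected through walls meeting that set. To see this, follow a generic segment.
- The closed chambers containing $x$ correspond to the ways of breaking its ties. They are connected through walls having $x$ in their closure.

**Lemma 7.** *For each chamber there is a nonempty $E_\sigma\subset N$ such that $\succcurlyeq$ is represented on $\bar K_\sigma$ by a function $G_\sigma$ of the following form. If $E_\sigma=\{i\}$, then $G_\sigma=x_i$. Otherwise $G_\sigma=\sum_{i\in E_\sigma}w_iV_i(x_i)$, with $w_i>0$ and scales $V_i$.*

*For an $ij$-wall between $\sigma$ and $\tau$:*

(a) *$E_\sigma$ and $E_\tau$ agree outside $\{i,j\}$, and one meets $\{i,j\}$ if and only if the other does;*

(b) *if the wall is smooth, then $E_\sigma=E_\tau$;*

(c) *if it is a crease, then $(i,t)$ and $(j,t)$ are matched for every $t$ in its range.*

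*Proof.* An interior point with no two matched coordinates lies in a 3C-box. This proves (c), and shows that 3C-boxes cover $K_\sigma$.

By A4 the set of essential criteria is locally constant on $K_\sigma$, so it is a fixed set $E_\sigma$. If $|E_\sigma|\ge2$, each $P_i^\sigma$ with $i\in E_\sigma$ lies in one strand. The weights of Lemma 5, normalized to sum to one, are locally constant and hence constant. If $E_\sigma$ is empty, put $G_\sigma=0$ for now. By Lemma 2, $G_\sigma$ represents $\succcurlyeq$ on $K_\sigma$.

Thus $U=h\circ G_\sigma$ there, with $h$ continuous and strictly increasing on the interval $G_\sigma(K_\sigma)$. By (1), $G_\sigma$ is defined and continuous on $\bar K_\sigma$. Each point of $\bar K_\sigma$ lies coordinatewise between two points of $K_\sigma$, so its $G_\sigma$-value is in that interval. The identity therefore extends to $\bar K_\sigma$.

Both $G_\sigma$ and $G_\tau$ represent $\succcurlyeq$ on their wall. Moving $x_i,x_j$ together, or another coordinate alone, gives (a). Axiom A4 gives (b). Finally, if one $E_\sigma$ were empty, all would be by (a). Then $U$ would be constant, contrary to S1. ∎

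Each level in a side of a box occurs at a point of the box with distinct coordinates. Hence
$$D_i=\bigcup\{P_i^\sigma:\ i\in E_\sigma,\ |E_\sigma|\ge2\}.\tag{2}$$
In particular there are finitely many strands.

## A.5 Aligning the scales

Let $N_t=\{i:t\in I_i^\circ\}$. Let $\Gamma_t$ be the graph on $N_t$ joining $i,j$ when $t$ is in the range of an $ij$-crease. It changes at only finitely many $t$, and $\Gamma_t\subset\Gamma_s$ for $s$ near $t$. By Lemma 7(c), if $i,j$ are connected in $\Gamma_t$, then $(i,s)\approx(j,s)$ for all $s$ near $t$.

Strands $S\subset D_i$ and $S'\subset D_j$ are *adjacent at $t$* if $t\in S\cap S'$ and $i,j$ are connected in $\Gamma_t$.

**Lemma 8.** *Scales $V,V'$ of strands adjacent at $t$ are affinely related near $t$.*

*Proof.* Take a $V$-equally spaced triple $a,b,c$ close to $t$, and choose $r$ so that $a,b,r$ is $V'$-equally spaced. By $(*)$ these are local midpoint triples of their respective criteria. Condition A5° gives $r=c$. So $V'\circ V^{-1}$ locally preserves midpoints. ∎

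**Lemma 9.** *Under A5, scales $V_S$ can be chosen so that $V_S(t)=V_{S'}(t)$ whenever $S,S'$ are adjacent at $t$.*

*Proof.* Call a family $\mathcal F$ of strands with chosen scales *coherent* if $Y=\bigcup_{S\in\mathcal F}V_S(S)$ is an interval and levels with equal scale values are $\equiv$-equivalent. A single strand is coherent.

Let a new strand $S'$ be adjacent at $t$ to $S\in\mathcal F$. By Lemma 8 choose $V_{S'}=V_S$ near $t$. In the open interval $J=Y\cap V_{S'}(S')$, let $H$ be the set of $y$ for which $V_{S'}^{-1}(y)$ is $\equiv$-equivalent to the levels of $\mathcal F$ with value $y$. Then $H$ contains a neighbourhood of $V_S(t)$. Let $(y_0,y_1)$ be the largest open interval in $H$ around that value.

Suppose $y_1\in J$, and choose $S''\in\mathcal F$ with $y_1\in V_{S''}(S'')$. Take $\delta>0$ such that $y_1-5\delta>y_0$ and $(*)$ applies, in both $S'$ and $S''$, to values within $5\delta$ of $y_1$. For $y\in[y_1,y_1+\delta)$, both $y-4\delta$ and $y-2\delta$ lie in $H$. The extrapolation rule gives $y\in H$, contradicting maximality. The same argument applies to $y_0$. So $H=J$, and the enlarged family is coherent.

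In this way make each connected component of the adjacency graph coherent. Suppose that strands $S\subset D_i$ and $S'\subset D_j$ are adjacent at $t$, but $V_S(t)>V_{S'}(t)$. The closed interval between these values lies in $Y$. Divide it into finitely many closed intervals, each inside the image of one strand. Coherence yields
$$(i,t)\equiv a_1>b_1\equiv\dots\equiv a_m>b_m\equiv(j,t)\approx(i,t),$$
contrary to A5. ∎

## A.6 Extending value functions to ordinal and extreme levels

Zero weights can leave levels that no strand reaches. The next lemma shows that at such a level all criteria present are connected.

**Lemma 10.** *Assume S3. If a component $H$ of $\Gamma_t$ contains no $j$ with $t\in D_j$, then $H=N_t$.*

*Proof.* Choose $x\in I^\circ$ with $x_k=t$ for $k\in N_t$ and with the other coordinates distinct. Let $\Sigma$ be the set of orderings whose closed chambers contain $x$. Then $t\in P_k^\sigma$ for $k\in N_t$ and $\sigma\in\Sigma$. The members of $\Sigma$ are connected through walls with $t$ in their range.

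We first show that each $k\in N_t$ lies in $E_\sigma$ for some $\sigma\in\Sigma$. Let $z$ be the context given by S3 for $(k,t)$. Some $\bar K_\pi$ contains $bz$ for all $b\ge t$ close to $t$. So $k\in E_\pi$, and there is $y\in K_\pi$ with $y_k=t$.

Coordinates outside $N_t$ lie on the same side of $t$ in $x$ as in $y$. Hence some $\sigma\in\Sigma$ has the same set of predecessors of $k$ as $\pi$. Both chambers lie in the convex open set where these predecessors exceed coordinate $k$ and all other coordinates are below it. They are therefore connected through walls not involving $k$. Lemma 7(a) gives $k\in E_\sigma$.

Now take $\sigma\in\Sigma$ such that $E_\sigma$ contains some $k\in H$. By (2), $E_\sigma=\{k\}$. Let $\tau\in\Sigma$ be a neighbour of $\sigma$. If their wall is smooth or does not involve $k$, then $E_\tau=\{k\}$. Otherwise it is a $kl$-crease, so $l\in H$ and $\varnothing\ne E_\tau\subset\{k,l\}\subset H$.

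By induction $E_\sigma\subset H$ for all $\sigma\in\Sigma$. The first part of the proof now gives $N_t\subset H$. ∎

**Lemma 11.** *Assume S3, A6 and the conclusion of Lemma 9. There are continuous strictly increasing $f_i:I_i\to\mathbb R$ that are scales on all strands and satisfy $f_i=f_j$ on the range of every $ij$-crease.*

*Proof.* As subsets of $\mathbb R$, put $D=\bigcup D_i$ and $T=(\bigcup I_i^\circ)\setminus D$. Both have finitely many components. Lemma 10 gives two facts:

- if $t\in D$, every component of $\Gamma_t$ contains some $j$ with $t\in D_j$;
- if $t\in T$, then $\Gamma_t$ is connected.

For $t\in I_i^\circ\cap D$ set $\phi_i(t)=V_S(t)$, where $S\ni t$ is a strand of a criterion connected to $i$ in $\Gamma_t$. By Lemma 9 this is well defined. The same strand serves near $t$, so $\phi_i$ is continuous and locally strictly increasing.

Suppose $v\in I_i$ and $(v-\varepsilon,v)\subset I_i^\circ\cap D$. Then $\phi_i(v-)$ is finite. Indeed, for small $\varepsilon$ a single strand serves on this whole interval. If its scale were unbounded above there, Lemma 4 would give an infinite bisecting sequence whose terms are $\approx$-equivalent to levels in $[v-\varepsilon,v]\subset I_i$. This contradicts A6. Right limits are treated in the same way.

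On each component $Z$ of $D$ put $f_i=\phi_i+c_Z$. On each component $Z$ of $T$ put $f_i(t)=t+c_Z$. The constants do not depend on $i$.

Continuity on $I_i^\circ$ can fail only at a point $v\in T$ that is an endpoint of a component of $D$. Since $\Gamma_v$ is connected, all $\phi_k$ with $k\in N_v$ coincide on that component near $v$, and their limit at $v$ is finite. So each junction imposes just one equation, between the constants of two consecutive components. Solve these equations from left to right.

The resulting functions are continuous and strictly increasing. They have finite limits at the endpoints belonging to $I_i$, which defines them there. The other properties hold by construction. ∎

## A.7 The global representation is a Choquet integral

**Lemma 12.** *If $f$ has the properties in the conclusion of Lemma 11, then $C(\nu,f(x))$ represents $\succcurlyeq$ on $I$ for some capacity $\nu$.*

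*Proof.* **Joining the chambers.** By Lemmas 4 and 7, $\succcurlyeq$ is represented on $\bar K_\sigma$ by $p^\sigma\cdot f(x)$, where $p^\sigma\ge0$ has support $E_\sigma$ and sum one.

Across a smooth wall, $p^\sigma=p^\tau$. If $|E_\sigma|=1$, this is Lemma 7(b). Otherwise both vectors are proportional to the weights that Lemma 5 gives at a point of the wall lying in a 3C-box.

An $ij$-crease is mapped by $f$ onto an open subset of the hyperplane $y_i=y_j$. The forms $p^\sigma$ and $p^\tau$ induce the same order there, and both equal one at $(1,\dots,1)$. So they agree on the hyperplane.

It follows that the formulas $\Phi=p^\sigma\cdot f$ on $\bar K_\sigma$ define a continuous nondecreasing function on $I^\circ$. On each closed chamber, $U=h_\sigma\circ\Phi$ with $h_\sigma$ strictly increasing.

The closed chambers containing a point $x$ cover a neighbourhood of it. They all contain $x+s(1,\dots,1)$ for small $|s|$, and $\Phi$ strictly increases along this segment. So their functions $h_\sigma$ agree near $\Phi(x)$. By Lemma 2, $\Phi$ represents $\succcurlyeq$ on $I^\circ$.

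**Constructing the capacity.** The ranking of levels by $f$ may differ from the provisional ranking by $\lambda$. We therefore pass to the open box $Q=f(I^\circ)=\prod Q_i$ and its own chambers.

If $y=f(x)$ has distinct coordinates, no crease has $x$ in its closure. All closed chambers containing $x$ then have the same weights, so $\Phi\circ f^{-1}$ is linear near $y$. On the chamber of $Q$ with ordering $\pi$ it is thus a single form $q^\pi\cdot y$, with $q^\pi\ge0$ of sum one. By continuity, crossing an $ij$-wall of $Q$ changes only $q_i$ and $q_j$, and preserves their sum.

For attainable $A$ put $\nu_0(A)=\sum_{i\in A}q_i^\pi$, where $\pi$ is a chamber of $Q$ with initial segment $A$. This does not depend on $\pi$. Indeed, these chambers lie in the convex open set where all coordinates in $A$ exceed all the others. They are connected through walls whose two indices are both in $A$ or both outside it.

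Let $A\subsetneq B$ be attainable. Put $\alpha=\min_{i\in A}\sup Q_i$ and $\beta=\max_{j\notin B}\inf Q_j$, with $\min\varnothing=\infty$ and $\max\varnothing=-\infty$. Attainability gives $\beta<\alpha$, and shows that $Q_k$ meets $(\beta,\alpha)$ for each $k\in B\setminus A$. Choose those coordinates in $(\beta,\alpha)$, the coordinates in $A$ above them, and the others below them. After breaking ties, one chamber has both $A$ and $B$ as initial segments. Hence $\nu_0(A)\le\nu_0(B)$.

Consequently
$$\nu(A)=\max\{\nu_0(B):B\subset A,\ B\text{ attainable}\}$$
is a capacity extending $\nu_0$. We have $C(\nu,y)=q^\pi\cdot y$ on each chamber of $Q$, so $C(\nu,f(x))=\Phi(x)$ on $I^\circ$ by continuity.

Finally, $U=h\circ\Phi$ on $I^\circ$, with $h$ continuous and strictly increasing on an open interval. Its extension to the endpoints by limits is still strictly increasing. By continuity, $U=h(C(\nu,f))$ on all of $I$. ∎

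Since $f_i(X_i)$ is dense in $f_i(I_i)$, Lemmas 9, 11 and 12 prove Theorem 1(2).

## A.8 Uniqueness

**Lemma 13.** *Under S1 and S2, let $(\nu,f)$ be a gap-free representation. Then A1–A4 hold and $f$ extends to a calibration.*

*Proof.* Axioms A1, A2 and A3(a) are immediate. Each interval in A3(b) has $f_i$-length at least $C(\nu,f(u))-C(\nu,f(v))>0$, so A3(b) holds. By Lemma 1 we may take $I_i$ to be the convex hull of $f_i(X_i)$, with $U=C(\nu,\cdot)$.

A slice whose two intervals are disjoint is additive, because the slope in either coordinate does not depend on the other. So matched levels have equal values.

A 3C-box cannot meet a wall across which the weights change, by Lemma 3. Hence $U$ is linear on every 3C-box. This gives A4 and shows that local midpoints are arithmetic means. ∎

**Lemma 14.** *If a calibration exists, then A5 and A6 hold.*

*Proof.* Equality of values is an equivalence relation that contains the matches and obeys the extrapolation rule. It therefore contains $\equiv$, which excludes cycles. The values of a sequence as in A6 would form a bounded infinite arithmetic progression with nonzero step. ∎

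*Proof of Theorem 2.* (1) One direction is Lemma 13. Conversely, a calibration gives A5° by Lemma 14. It is a scale on every strand, and it agrees along creases by Lemma 7(c). So Lemma 12 applies.

(2) On a chamber of $f(I^\circ)$, two weight vectors with sum one induce the same order only if they are equal. Equality on all chambers means exactly that the capacities agree on attainable sets. In that case the integrals agree everywhere, by continuity.

(3) Here $D_i=I_i^\circ$ by (2), so every calibration has the form $\alpha_if_i+\beta_i$. Suppose $i,j$ have matched levels, and work in the coordinates $y=f(x)$.

If the weights agreed across every $ij$-wall, the slope in $y_i$ would be independent of $y_j$ in generic contexts. By continuity every $ij$-slice would be additive, and there would be no match. So the weights change across some $ij$-wall, and Lemma 3 gives a whole interval of matches. This forces $(\alpha_i,\beta_i)=(\alpha_j,\beta_j)$.

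Conversely, positive affine transformations that are constant on cliques preserve calibrations. ∎

## A.9 Necessity of axioms

Lemmas 13 and 14 prove Theorem 1(1).

We also locate the possible failures of S3. Work in the coordinates of a gap-free representation, where formula (1) still applies. By S1, the intervals $P_i^\sigma$ of chambers giving $i$ positive weight have dense union in $I_i^\circ$. The condition in S3 holds at every point of this union.

Any other interior point $t$ is a right endpoint of one such interval and a left endpoint of another. By (1), $t=\rho_j=\ell_k$ with $i,j,k$ distinct. This is impossible when $n=2$.

It is also impossible when there is a tied alternative. By Theorem 2(1), we can then translate the value functions clique by clique until all ranges share an interior point. This proves the second assertion of Theorem 3(1).

## A.10 The threshold at four criteria

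*Proof of Theorem 3(1).* It remains to obtain the conclusion of Lemma 9 from A5°.

Suppose first that all $I_i^\circ$, in the $\lambda$-coordinates, contain a point $t_0$. If there is a tied alternative, this can be arranged by adding a constant to $\lambda$ on each clique. Then all $P_i^\sigma$ and all wall ranges contain $t_0$, and hence also some fixed $t_1>t_0$.

Normalize every scale to be $0$ at $t_0$ and $1$ at $t_1$. Strands adjacent at $t$ are adjacent throughout an interval containing $t,t_0,t_1$. By Lemma 8 their scales are affinely related there, and so equal.

Now let $n\le3$ and suppose there is no common point. Then two of the intervals are disjoint. For $n=2$ there are no walls and nothing to align.

For $n=3$, say $I_1^\circ\cap I_3^\circ=\varnothing$, and put $J_k=I_k^\circ\cap I_2^\circ$ for $k=1,3$. There is at most one $k2$-wall, and its range is $J_k$. No $\ell_i$ or $\rho_i$ lies in $J_k$. By (1) and (2), each strand therefore contains $J_k$ or misses it.

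Thus the only adjacencies of distinct strands are, for each $k$, at most one between a strand of $k$ and a strand of $2$, holding throughout $J_k$. Choose the scales of criterion 2 first, and normalize the others by Lemma 8. ∎

*Proof of Theorem 3(2).* For $m\ge3$ and $c\in\{0,1\}$ let
$$X_2=(0,m+1+c),\qquad X_3=(0,m+1),\qquad X_k=(0,1)\ \text{ for }k\ne2,3,$$
and
$$
\begin{aligned}
U_{m,c}(x)={}&\sum_{k\ne3}x_k+\frac{x_3}{m}+\min(x_1,x_2)+\min(x_1,x_3)\\
&+\max(x_4,x_2-m-c)+\max(x_4,x_3-m).
\end{aligned}
$$
Both functions define members of $\mathcal K_n$. For $c=0$ there is a gap-free representation, with $f_4(x_4)=x_4+m$ and all other $f_k$ the identity. Let $\succcurlyeq^m$ be the preference for $c=1$.

**The axioms.** Conditions S1–S3 and A1–A4 hold because $U_{m,1}$ is Lipschitz and strictly increasing. By Lemma 3, and local additivity of slices elsewhere, the matches are exactly
$$(1,t)\text{ with }(2,t)\text{ and }(3,t),\qquad (4,t)\text{ with }(2,t+m+1)\text{ and }(3,t+m),$$
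for $t\in[0,1]$. Lemma 3 also shows that $U_{m,1}$ is affine on every 3C-box. So local midpoints are arithmetic means, and A6 holds because the sets $X_k$ are bounded.

Assign the value $t+m$ to $(4,t)$, and the value $t$ to $(k,t)$ for $k\ne2,4$. On criterion 2 use a strictly increasing function equal to $t$ on $[0,1]$ and to $t-1$ on $[m+1,m+2]$. This assignment respects all matches, so there is no $\approx$-cycle.

Matched levels of a criterion lie in at most two windows of length one, at distance at least two from each other. An equally spaced triple of such levels lies in a single window. Between corresponding windows, $\approx$ is a translation. Hence A5° holds.

**No representation.** Suppose $C(\nu,f)=h\circ U_{m,1}$ with $h$ strictly increasing. Each $f_i$ is strictly increasing and so has countably many discontinuities.

Every indifference set contains a curve along which each coordinate is strictly monotone. It therefore contains a point at which all $f_i$ are continuous. So $h$ is continuous, and hence so is $C(\nu,f)$.

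Suppose $f_i(a-)<f_i(a+)$. Choose $z$ with $f_j(z_j)\ne f_i(a+)$ for all $j\ne i$. In that context the integral is affine in its $i$-th argument near $f_i(a+)$, with positive slope by strict monotonicity. Then $C(\nu,f)$ jumps at $az$, a contradiction. Thus $f$ is continuous, and it is a calibration by Lemma 13.

By Lemma 4, $f_2$ and $f_3$ are affine. Both equal $f_1$ on $(0,1)$, so they are the same increasing affine function. But the matches with criterion 4 give $f_2(t+m+1)=f_3(t+m)$ for $t\in(0,1)$, which is impossible.

**First-order sentences.** Model-theoretic limits on measurement axioms go back to Scott and Suppes (1958). We use Łoś's theorem: a first-order sentence holds in an ultraproduct exactly when the set of factors satisfying it belongs to the ultrafilter.

Suppose a sentence holds for every $U_{m,0}$ but fails for infinitely many $U_{m,1}$. Choose a nonprincipal ultrafilter containing the set of those $m$. The two ultraproducts are given by the formulas $U_{M,0}$ and $U_{M,1}$ over the hyperreals, where $M$ is infinite.

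For positive hyperreal $t$, put $\theta(t)=t$ if $t$ is finite and $\theta(t)=t+1$ otherwise. This map is strictly increasing and sends $(0,M+1)$ onto $(0,M+2)$. The difference $U_{M,0}(x)-x_2$ is finite, so $U_{M,0}(x)$ is infinite exactly when $x_2$ is. Checking the finite and infinite cases gives
$$U_{M,1}(x_1,\theta(x_2),x_3,\dots,x_n)=\theta\big(U_{M,0}(x)\big).$$
The two ultraproducts are therefore isomorphic preference structures. By Łoś's theorem the sentence holds in one and fails in the other, a contradiction. ∎
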